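# An Unbounded Quantum Advantage in Three-Player LQG Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much shared entanglement can be worth in linear-quadratic-Gaussian (LQG) control. Under a static information structure it is worth nothing. We show that under a dynamic, non-classical one it can be worth an arbitrarily large factor. For every sufficiently large $d$ we construct a time-invariant LQG team with a $d$-dimensional state, two sensors and one actuator. If the sensors share a fresh entangled state in each period, the long-run average cost is bounded by an absolute constant. Every classical strategy costs at least $e^{cd}$, even with nonlinear laws, perfect recall and common randomness. All observations and actions are classical. The constant $c>0$ is very small, and the plant gain, noise level and cost weights are chosen as functions of $d$. The proof rests on a strengthened data-rate theorem that classical teams obey and entangled teams violate.

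## 1 Introduction

Bell's theorem [1] says that separated parties who measure an entangled state can produce correlations that common randomness cannot. A stochastic team is a group of such parties with different observations and a common cost. Its information structure is *static* if no action affects another player's observation. It is *dynamic and non-classical* if a player affects what another sees without passing on what he himself knew.

Baruah, Teli and Kulkarni [2] asked what becomes of the quantum advantage in the second case. They studied a dynamic CHSH game with a fixed Bell state, and showed that projective strategies lose the optimality they have in the static game. They compared this with Witsenhausen's counterexample [3], where linear strategies lose their optimality in LQG control. They left open the choice of the shared state and the study of more than two players.

We take their question to the LQG model itself. Convexity rules out any quantum advantage in a static LQG team. In a non-classical one, Mitter and Sahai [4] showed that nonlinear strategies can beat linear ones by an unbounded factor. Can entanglement, in turn, beat all nonlinear classical strategies by an unbounded factor?

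Quantum strategies for teams have been studied by Saldi and Yüksel [5], by Deshpande and Kulkarni [6] and, for decentralized POMDPs, by Anantharam [7]. The closest result is that of Duy, McKague and Wehner [8]. They obtain an unbounded gap in a discrete version of Witsenhausen's circuit, with a channel built from a Kochen–Specker set. Yao and Jafar [9] obtain unbounded capacity gains for certain discrete multiple access channels with state. Such constructions can write a nonlocal game into the channel or the cost. An LQG problem offers only linear maps, additive Gaussian noise and a sum of squares, and we know of no earlier unbounded gap in this model.

### 1.1 Main findings

The answer is yes, and three players suffice. Two sensors observe an unstable plant through a strong interference that cancels in the sum of their observations. Each chooses one real number per period. An actuator hears the noisy sum of these numbers and controls the plant. For the parameters of Theorem 3.4 and all large $d$, the optimal quantum and classical costs satisfy

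$$J^*_{\mathsf Q}=O(1),\qquad J^*_{\mathsf C}\ge e^{cd}.$$

Every classical strategy either has regulation cost at least $e^{cd}$, or uses $\Omega(1.07^d)$ times the signalling power of our quantum strategy. That strategy is memoryless and uses rank-one projective measurements, and its actuator holds no quantum system. With $n$ sensors and another choice of parameters, the cost ratio is at least $n^{d-3}/(C\log n)^{2d+1}$ (Theorem 4.1).

The mechanism is as follows. Classical sensors that round their observations commit two errors, so the error in the sum is larger by a factor $\sqrt2$. Entangled sensors can round jointly, and in high dimension they pay a factor $e/2$ instead. Since $e^2<8$, this is a small saving.

In an LQG problem such a saving is normally erased by spending a little more power or accepting a little more error. Our team closes both routes. All $d$ coordinates pass through one scalar channel, so a constant loss per coordinate is an exponential loss of power. The plant is unstable, so the loss recurs in every period and a larger error does not pay for it. Theorem 3.1 proves this for arbitrary classical strategies with memory.

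Several ingredients are borrowed. Adding numbers in the phases of a shared state is due to Grover [10] and to Buhrman, van Dam, Høyer and Tapp [11]. Nested lattice coding of a Gaussian sum, with its factor $\sqrt2$, is due to Krithivasan and Pradhan [12]; see [13] for the multiple access channel. Converses that condition on a variable making the sources independent appear in Wagner [14]. The entropy recursion is that of the data-rate theorem [15]. The constant $e/2$ comes from the Gaussian case of the entropic uncertainty relation [16].

### 1.2 Assumptions and limitations

The results concern a family of teams chosen to exhibit the gap. With two sensors we take $c=3\cdot10^{-8}$ and plant gain $e^{cd}$, so the dimensions involved are far from practical. The entangled states are noiseless, are distributed before play, and depend on the parameters of the problem. We prove nothing about dynamic two-player teams, including Witsenhausen's own example.

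## 2 Preliminaries

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\iota$ is the imaginary unit. We write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. Throughout, $g$ is a standard Gaussian vector in $\mathbb R^d$. It satisfies

$$\Pr(|g|\ge\sqrt d+r)\le e^{-r^2/2},\qquad r\ge0.\tag{1}$$

### 2.1 An LQG Team with a Dynamic Information Structure

Fix integers $n,d\ge2$, a gain $a\ge1$ and a weight $\kappa>0$. For $t\ge1$, let $W_t,G_{0,t},\dots,G_{n,t}$ be standard Gaussian vectors in $\mathbb R^d$ and let $Z_t$ be a standard Gaussian scalar, all independent. Put $\bar G_t=\frac1n\sum_{i=1}^nG_{i,t}$ and $X_1=W_1$. Period $t$ proceeds as follows.

1. Sensor $i\in\{1,\dots,n\}$ observes
$$Y_{i,t}=X_t/n+a(G_{i,t}-\bar G_t)$$
and chooses $V_{i,t}\in\mathbb R$.
2. The actuator observes
$$M_t=\sum_{i=1}^nV_{i,t}+Z_t,\qquad Y_{0,t}=X_t+aG_{0,t}$$
and chooses $U_t\in\mathbb R^d$.
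3. The state moves to $X_{t+1}=a(X_t-U_t)+W_{t+1}$.

Note that $\sum_{i=1}^nY_{i,t}=X_t$. The cost is

$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\Big[\frac{|X_t|^2+|U_t|^2}{d}+\kappa\sum_{i=1}^nV_{i,t}^2\Big].$$

The *regulation cost* $D$ is the same upper limit for $(|X_t|^2+|U_t|^2)/d$ alone, and the *power* $P$ is that for $\sum_iV_{i,t}^2$. Thus $D\ge1$ and

$$\max\{D,\kappa P\}\le J\le D+\kappa P.\tag{2}$$

### 2.2 Strategy Classes

In both classes the players share a random variable $\Xi$ that is independent of the noise.

In a **classical strategy**, each action is a measurable function of $\Xi$ and of all observations its player has made so far. We write $J^*_{\mathsf C}$ for the infimum of $J$ over this class.

In a **quantum strategy**, the players also hold a fresh finite-dimensional shared state for each period, which may depend on $\Xi$. Each player measures his own part, in a way that depends on $\Xi$ and his observations, and may use the outcome to choose his action. No quantum system is transmitted during play. We write $J^*_{\mathsf Q}$ for the infimum of $J$ over this class.

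### 2.3 Static Information Structure

For comparison we record a standard consequence of convexity.

**Proposition 2.1.** *Consider a static team in which each player acts once and the cost is nonnegative and convex in the joint action. For every quantum strategy with integrable actions there is a classical strategy of no greater cost.*

*Proof.* Replace each action by its conditional mean given $\Xi$ and the primitive random variables. By no-signalling, this mean depends only on $\Xi$ and the player's own observation. By Jensen's inequality the cost does not increase. ∎

### 2.4 Lattices

For a full-rank lattice $L\subset\mathbb R^d$, let $L^*=\{\omega:\langle\omega,\lambda\rangle\in\mathbb Z\text{ for all }\lambda\in L\}$ be its dual. Let $\mathcal V(L)$ be its open Voronoi cell at the origin, and let $r(L)$ be the radius of a ball with the same volume as $\mathcal V(L)$. The Voronoi cells of dual lattices have reciprocal volumes, and a ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Hence

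$$r(L)\,r(L^*)\ge\frac d{2\pi e}.\tag{3}$$

**Lemma 2.2.** *Let $d\ge2$, $R>0$ and $\eta\in(0,1)$, and let $Q$ be a positive integer. There are lattices $\Lambda\subset\Gamma$, with $r(\Lambda)=R$ and $\Gamma/\Lambda$ cyclic of order $Q$, such that:*

*(a) for $L\in\{\Lambda,\Lambda^*,\Gamma^*\}$, every nonzero vector of $L$ has length at least $r(L)/4$;*

*(b) for $L\in\{\Lambda,\Gamma^*\}$ and $v>0$ with $(1+\eta)^2v\sqrt d\le r(L)$, we have $\Pr(vg\notin\mathcal V(L))\le8e^{-\eta^2d/2}$;*

*(c) every point of $\mathbb R^d$ is within $4\pi eR$ of $\Lambda$.*

The proof is in Appendix A.1. Since $\Gamma^*$ has index $Q$ in $\Lambda^*$, inequality (3) gives

$$r(\Gamma^*)\ge\frac{Q^{1/d}\,d}{2\pi eR}.\tag{4}$$

## 3 Team Optimal Cost under Classical and Quantum Strategies

### 3.1 Classical Strategies

**Theorem 3.1.** *Every classical strategy with finite $D$ and $P$ satisfies*

$$\frac12\log(1+nP)\ \ge\ d\log a+\frac{d-1}2\log n-d\delta,\qquad \delta=\frac{\sqrt{nD}}a+\frac{(2n+1)D+3}{2a^2}.\tag{5}$$

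The proof is in Appendices A.2 and A.3.

The left side of (5) bounds the capacity of the channel, and $d\log a$ is the usual data-rate requirement. The next term is capacity that is spent, in every period, on information about the interference. Only $\delta$ depends on the regulation cost, and $\delta$ is negligible whenever $nD$ is much smaller than $a^2$.

### 3.2 Quantum Strategies

#### 3.2.1 The measurement

The next lemma lets the sensors convey the sum of their observations modulo $\Lambda$, with a nearly Gaussian error.

**Lemma 3.2.** *Let $\Gamma/\Lambda$ be cyclic of order $Q$. Let $s>0$ and*

$$\tau=\Pr\big(g/(4\pi s)\notin\mathcal V(\Gamma^*)\big).$$

*There is a protocol using common randomness and a shared state of local dimension $Q$ with the following properties.*

1. *On input $y_i\in\mathbb R^d$, sensor $i$ makes a rank-one projective measurement with outcome $k_i\in\{0,\dots,Q-1\}$.*
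2. *The common randomness and $\sum_ik_i \bmod Q$ determine a point $\hat x\in\mathbb R^d/\Lambda$.*
3. *The law of $\sum_iy_i-\hat x$ on $\mathbb R^d/\Lambda$ does not depend on the inputs. It is within total variation distance $\sqrt\tau$ of the law of $sg \bmod\Lambda$.*

*Proof.* Let $\mathcal D$ be a fundamental domain of $\Gamma^*$ lying between $\mathcal V(\Gamma^*)$ and its closure. Let $F_0$ be the square root of the density of $g/(4\pi s)$, and put $F=F_0\mathbf 1_{\mathcal D}/\sqrt{1-\tau}$.

*The state.* The common randomness consists of a point $\omega_0$ with density $F^2$ and an independent point $z$, uniform on a fundamental domain of $\Lambda$. The set $\Omega=(\omega_0+\Lambda^*)\cap\mathcal D$ has $Q$ elements, one for each class of $\Lambda^*/\Gamma^*$. The sensors share

$$|\Psi\rangle=\sum_{\omega\in\Omega}c_\omega|\omega\rangle^{\otimes n},\qquad c_\omega=\frac{F(\omega)}{\sqrt m},\qquad m=\sum_{\omega\in\Omega}F(\omega)^2.$$

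Set $c_\omega=0$ outside $\Omega$.

*The bases.* Let $u\in\Gamma$ generate $\Gamma/\Lambda$, and define

$$|k;y\rangle=Q^{-1/2}\sum_{\omega\in\Omega}e^{2\pi\iota\langle\omega,\,ku-y\rangle}|\omega\rangle,\qquad 0\le k<Q.$$

For $k\ne k'$, the map $\lambda\mapsto e^{2\pi\iota\langle\lambda,(k-k')u\rangle}$ is a nontrivial character of $\Lambda^*/\Gamma^*$. These vectors therefore form an orthonormal basis for each $y$. Sensor 1 measures in the basis with $y=y_1+z$, and sensor $i\ge2$ in the basis with $y=y_i$. Put $k=\sum_ik_i\bmod Q$ and $\hat x=ku-z$.

*The error.* Write $x=\sum_iy_i$ and $\psi(w)=\sum_\omega c_\omega e^{2\pi\iota\langle\omega,w\rangle}$. The function $|\psi|^2$ is $\Lambda$-periodic. Given $\omega_0$ and $z$, the outcome $(k_1,\dots,k_n)$ has probability $Q^{-n}|\psi(x+z-ku)|^2$. So $k$ has probability $Q^{-1}|\psi(x+z-ku)|^2$.

Averaging over $z$, we see that given $\omega_0$ the error $x-\hat x$ has density $|\psi|^2$ with respect to the uniform law on $\mathbb R^d/\Lambda$. Thus, for $\lambda\in\Lambda^*$,

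$$\mathbb E\big[e^{-2\pi\iota\langle\lambda,x-\hat x\rangle}\mid\omega_0\big]=\sum_{\omega\in\Omega}c_{\omega+\lambda}c_\omega .$$

The coset $\omega_0+\Lambda^*$ has density $m$ with respect to Lebesgue measure on $\mathbb R^d/\Lambda^*$. Let $f$ be the inverse Fourier transform of $F$. Averaging over the coset and using Plancherel's theorem gives

$$\mathbb E\,e^{-2\pi\iota\langle\lambda,x-\hat x\rangle}=\int F(\omega+\lambda)F(\omega)\,d\omega=\int|f(w)|^2e^{-2\pi\iota\langle\lambda,w\rangle}dw.$$

The error is therefore distributed as a vector with density $|f|^2$, reduced modulo $\Lambda$.

Let $f_0$ be the inverse Fourier transform of $F_0$. Then $|f_0|^2$ is the density of $sg$, and $\langle f,f_0\rangle=\langle F,F_0\rangle=\sqrt{1-\tau}$. The total variation distance between $|f|^2$ and $|f_0|^2$ is at most $(1-|\langle f,f_0\rangle|^2)^{1/2}=\sqrt\tau$. ∎

#### 3.2.2 Expected costs

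An actuator who knows the state only modulo $\Lambda$ will sometimes choose the wrong representative, and the plant then amplifies the mistake. However, the mistake is a vector of $\Lambda$. One period later it has become a vector of $a\Lambda$, which is coarse enough to be identified from $Y_{0,t}$. This lets the team recover without feedback to the sensors.

**Lemma 3.3.** *Let $1\le b\le a$ and $R\ge\sqrt d$, and take $\Lambda\subset\Gamma$ from Lemma 2.2. Define*

$$\tau=\Pr\Big(\frac{ag}{4\pi b}\notin\mathcal V(\Gamma^*)\Big),\quad \tau_0=\Pr\big(\sqrt{b^2+2}\,g\notin\mathcal V(\Lambda)\big),\quad \tau_1=\Pr\Big(|g|\ge\frac R{14}\Big),$$

*and $p=2\sqrt\tau+\tau_0+3\tau_1$. There is a memoryless quantum strategy, with entanglement among the sensors only, such that*

$$P\le nR^2Q^2,\qquad D\le3+5\Big(b^2+71^2a^4\frac{R^2}d\sqrt p\Big).\tag{6}$$

*Proof.* In each period the sensors run a fresh copy of Lemma 3.2 on their observations, with $s=b/a$. Sensor $i$ plays $V_{i,t}=Rk_{i,t}$. This gives the bound on $P$. The actuator does three things.

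1. He rounds $M_t/R$ to the nearest integer, treats it as $\sum_ik_{i,t}$, and computes the corresponding coset $\hat X_t\in\mathbb R^d/\Lambda$.
2. He finds a point $L_t$ of $a\Lambda$ nearest to $Y_{0,t}$.
3. He plays a point $U_t$ of the coset $\hat X_t$ nearest to $L_t$.

By Lemma 2.2(c), in all circumstances

$$|X_t-U_t|\le a|G_{0,t}|+(a+1)4\pi eR\le a(|G_{0,t}|+69R).$$

Since $(\mathbb E|g|^4)^{1/4}\le2\sqrt d$, this gives

$$\big(\mathbb E|X_t-U_t|^4\big)^{1/4}\le71aR.\tag{7}$$

The error law in Lemma 3.2 does not depend on the inputs. The errors of the successive copies are therefore independent of each other and of all the variables $W,G,Z$. Couple them with independent vectors $N_t$, distributed as $sg$ and also independent of $W,G,Z$, so that the error in period $t$ equals $N_t$ modulo $\Lambda$ except with probability at most $\sqrt\tau$.

For $t\ge2$, let $\mathcal A_t$ be the event that all of the following hold:

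- the coupling succeeds in periods $t-1$ and $t$;
- $|Z_{t-1}|<R/2$ and $|Z_t|<R/2$;
- $|aN_{t-1}+W_t+aG_{0,t}|<aR/8$;
- $\xi_t:=aN_{t-1}+W_t-N_t$ lies in $\mathcal V(\Lambda)$.

The last two vectors are isotropic Gaussians, with variance per coordinate at most $3a^2$ and $b^2+2$ respectively. As $8\sqrt3<14$, we get $\Pr(\mathcal A_t^c)\le p$.

On $\mathcal A_t$ the rounding is correct in both periods. So $X_{t-1}-U_{t-1}=\lambda+N_{t-1}$ for some $\lambda\in\Lambda$, whatever happened earlier. Hence

$$X_t=a\lambda+aN_{t-1}+W_t.$$

Distinct points of $a\Lambda$ are at least $aR/4$ apart, so $L_t=a\lambda$. The coset $\hat X_t$ contains $X_t-N_t=a\lambda+\xi_t$. Since $\xi_t\in\mathcal V(\Lambda)$, this is its unique point nearest to $L_t$. Thus $X_t-U_t=N_t$ on $\mathcal A_t$.

Off $\mathcal A_t$ we use (7) and the Cauchy–Schwarz inequality. For $t\ge2$ this gives

$$\frac{a^2}d\,\mathbb E|X_t-U_t|^2\le\beta:=b^2+71^2a^4\frac{R^2}d\sqrt p .$$

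For $t\ge3$ it follows that $\mathbb E|X_t|^2/d\le\beta+1$ and $\mathbb E|U_t|^2/d\le2(\beta+1)+2\beta$. The first two periods have finite cost by (7). Hence $D\le5\beta+3$. ∎

#### 3.2.3 Team Optimal Cost and Quantum Advantage

**Theorem 3.4.** *Let $c=3\cdot10^{-8}$, and consider the team with*

$$n=2,\qquad a=e^{cd},\qquad \kappa=d^{-1}(1.365\,a)^{-2d}.$$

*There are absolute constants $C$ and $d_0$ such that the following hold for all $d\ge d_0$.*

1. *Some memoryless quantum strategy, with entanglement between the two sensors only, has $D\le C$ and $\kappa P\le C$.*
2. *Every classical strategy has $D\ge e^{cd}$ or $\kappa P\ge1.07^d$.*

*In particular, $J^*_{\mathsf Q}\le2C$ and $J^*_{\mathsf C}\ge e^{cd}$.*

*Proof.* **Part 1.** Take $d$ large enough that $a\ge100$. Apply Lemmas 2.2 and 3.3 with

$$b=100,\quad\eta=10^{-3},\quad R=(1+\eta)^2\sqrt{(b^2+2)d},\quad Q=\lceil(1.365\,a)^d\rceil .$$

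By the choice of $R$, Lemma 2.2(b) gives $\tau_0\le8e^{-\eta^2d/2}$. By (4), the same bound holds for $\tau$ provided that

$$(1+\eta)^2\frac{a\sqrt d}{4\pi b}\le\frac{1.365\,a\,d}{2\pi eR}.$$

This is equivalent to

$$\frac e2(1+\eta)^4\frac{\sqrt{b^2+2}}b\le1.365,$$

which holds because the left side is $1.3647\ldots$

Since $R\ge100\sqrt d$, inequality (1) gives $\tau_1\le e^{-18d}$. Altogether $p\le17e^{-\eta^2d/4}$. As $4c<\eta^2/8$, we have $a^4\sqrt p\le5$. The ratio $R^2/d$ is an absolute constant, so (6) bounds $D$ by an absolute constant. Finally, $\kappa P\le2\kappa R^2Q^2\le8R^2/d$.

**Part 2.** Consider a classical strategy with $D<a$ and $P<\infty$. In Theorem 3.1 we then have $\delta\le\sqrt{2/a}+4/a$, which tends to zero as $d\to\infty$. By (5),

$$1+2P\ge a^{2d}\,2^{d-1}e^{-2\delta d}.$$

Therefore

$$\kappa P\ge\frac1{4d}\Big(\frac{2e^{-2\delta}}{1.365^2}\Big)^d-1 .$$

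Since $2/1.365^2>1.073$, the right side exceeds $1.07^d$ for large $d$.

The last assertion follows from (2) and $e^c<1.07$. ∎

## 4 Teams with More Sensors

The extra term in (5) grows with $n$, whereas the error in Lemma 3.2 does not. With many sensors the base of the exponential therefore becomes large.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For all $n,d\ge2$, the team with $a=n^d$ and a suitable $\kappa>0$ satisfies*

$$\frac{J^*_{\mathsf C}}{J^*_{\mathsf Q}}\ge\frac{n^{d-3}}{(C\log n)^{2d+1}}.$$

*In particular, the ratio is unbounded as $n\to\infty$ already for $d=4$.*

*Proof.* Apply Lemmas 2.2 and 3.3, with any $\eta$, and with

$$b=1,\qquad R=14\big(1+\sqrt{40\log n}\big)\sqrt d,\qquad Q=\lceil(aR^2/d)^d\rceil.$$

By (1), $\tau_1\le n^{-20d}$. By Lemma 2.2(a) and (4), the cells $\mathcal V(\Lambda)$ and $\mathcal V(\Gamma^*)$ contain the open balls about the origin of radii $R/8$ and $aR/(16\pi e)$ respectively. Since $8\sqrt3<14$ and $4e<14$, both $\tau_0$ and $\tau$ are at most $\tau_1$. Hence $p\le6n^{-10d}$, and (6) gives $D=O(1)$.

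Choose $\kappa=(nR^2Q^2)^{-1}$. Then $J^*_{\mathsf Q}=O(1)$. Also $\kappa^{-1}\le na^{2d}(C_1\log n)^{2d+1}$ for an absolute constant $C_1$.

Now take a classical strategy of finite cost. If $D\ge a^2/n$, then $J\ge n^{2d-1}$. Otherwise $\delta<3$, and (5) gives $1+nP\ge a^{2d}n^{d-1}e^{-6d}$. Since $J\ge1\ge\kappa/n$ and $J\ge\kappa P$,

$$2J\ge\frac\kappa n(1+nP)\ge\frac{n^{d-3}e^{-6d}}{(C_1\log n)^{2d+1}}.$$

The theorem follows on enlarging the constant. ∎

## 5 Discussion

The proof of Theorem 3.1 allows each sensor's action to depend on its current observation and on everything that occurred in earlier periods. The gap therefore survives if the classical sensors receive feedback from the actuator and exchange all their data with a delay of one period.

In [2] the state is fixed, and the question is whether projective measurements suffice. Here projective measurements are enough for the advantage, and the state is designed. Its Schmidt coefficients follow a truncated Gaussian, which is what produces the factor $e/2$. The state in Theorem 3.4 can be prepared before play, by teleportation, from $\lceil\log_2Q\rceil=O(d^2)$ Bell pairs per period. We do not claim that $e/2$ is the best factor that entanglement allows.

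Our argument needs two senders and a receiver who knows neither sender's data. It leaves open whether the ratio $J^*_{\mathsf C}/J^*_{\mathsf Q}$ is bounded over all two-player LQG teams with perfect recall. It also leaves open whether the ratio is bounded when both the dimension and the number of players are fixed.

## 6 Conclusion

Entanglement has no value in a static LQG team. Under a non-classical information structure, it can reduce the optimal cost by an arbitrarily large factor, already with three players and a time-invariant plant. Thus the unbounded gap that Mitter and Sahai found between linear and nonlinear control has a counterpart between classical and entangled control.

## A Appendix: Proofs

### A.1 Lemma 2.2

We use two published results.

- **Siegel [17].** For $d\ge2$, the lattices of covolume $v_0$ carry a unique $SL_d(\mathbb R)$-invariant probability measure. Under it, the expected number of nonzero lattice points in a Borel set $A$ is $\mathrm{vol}(A)/v_0$.
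- **Banaszczyk [18].** The covering radius of a lattice in $\mathbb R^d$, multiplied by the length of a shortest nonzero vector of its dual, is at most $d/2$.

The argument is the usual averaging for lattice codes [19]. Draw $\Lambda$ from the invariant measure with $r(\Lambda)=R$. Draw $\Gamma$ uniformly from the finitely many lattices that contain $\Lambda$ with cyclic quotient of order $Q$. The laws of $\Lambda$, $\Lambda^*$ and $\Gamma^*$ are all invariant, so Siegel's formula applies to each. In particular, (a) fails with probability at most $3\cdot4^{-d}\le3/16$.

Since $\mathcal V(L)$ is convex and contains the origin, it suffices to prove (b) when $(1+\eta)^2v\sqrt d=r(L)$. By (1), $|vg|\le r(L)/(1+\eta)$ except with probability at most $e^{-\eta^2d/2}$. If $vg\notin\mathcal V(L)$, then the closed ball of radius $|vg|$ about $vg$ contains a nonzero point of $L$. Hence

$$\mathbb E_L\Pr(vg\notin\mathcal V(L))\le e^{-\eta^2d/2}+(1+\eta)^{-d}\le2e^{-\eta^2d/2}.$$

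By Markov's inequality, (b) fails for each of the two lattices with probability at most $1/4$. The failure probabilities sum to less than one, so some pair satisfies (a) and (b).

For this pair, Banaszczyk's bound, (a) and (3) show that the covering radius of $\Lambda$ is at most $2d/r(\Lambda^*)\le4\pi eR$. This is (c). ∎

### A.2 A bound for one period

We use the entropy power inequality [20]. For independent vectors $A_1,\dots,A_n$ in $\mathbb R^d$ with finite entropies and second moments, it states that $e^{2h(\sum A_i)/d}\ge\sum_ie^{2h(A_i)/d}$. By the arithmetic–geometric mean inequality,

$$h\Big(\sum_iA_i\Big)\ge\frac d2\log n+\frac1n\sum_ih(A_i).\tag{8}$$

**Lemma A.1.** *Let $X$ be Gaussian in $\mathbb R^d$ with any mean and identity covariance. Let $Y_0$ and $Y=(Y_1,\dots,Y_n)$ be generated from $X$ as in Section 2.1, and let $Y_{-i}$ be $Y$ without $Y_i$. Let $S=(S_1,\dots,S_n)$, where each $S_i$ is obtained from $Y_i$ through its own independent channel and $I(Y_i;S_i)<\infty$. Suppose some function of $(S,Y_0)$ estimates $X$ with mean square error $d\varepsilon^2$. Then*

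$$\frac1n\sum_{i=1}^nI(Y_i;S_i\mid Y_{-i})\ge I(X;S,Y_0)+\frac d2\log n-d\Big(n\varepsilon^2+\sqrt n\,\varepsilon+\frac3{2a^2}\Big).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the all-ones direction in $\mathbb R^n$. In each of the $d$ coordinates, $Y$ has covariance $\frac1n\Pi+a^2(\mathrm{Id}-\Pi)\succeq\frac1n\mathrm{Id}$. We may therefore write $Y=\theta+\zeta$, where $\theta$ and $\zeta$ are independent Gaussians and $\zeta$ has independent centred entries of variance $1/n$. Both are independent of $G_0$ and of the channel noises.

If $G_0$ is independent of $(X,T)$ for some variable $T$, then

$$I(X;Y_0\mid T)\le h(Y_0)-h(aG_0)\le\frac d{2a^2}.\tag{9}$$

**Step 1: the errors add.** Given $(S,\theta)$, the vectors $Y_1,\dots,Y_n$ are independent, and their sum is $X$. By (9) and (8),

$$h(X\mid S,Y_0)\ge h(X\mid S,\theta)-\frac d{2a^2}\ge\frac d2\log n+\frac1n\sum_ih(Y_i\mid S,\theta)-\frac d{2a^2}.\tag{10}$$

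Fix $i$ and put $K=(S,Y_0,Y_{-i})$. Given $K$, the vectors $Y_i$ and $X$ differ by a known translation. So

$$h(Y_i\mid S,\theta)\ge h(Y_i\mid K,\theta)=h(X\mid K)-I(Y;\theta\mid K).\tag{11}$$

**Step 2: revealing $\theta$ costs little.** We use the contrastive form of Jensen's inequality, as in [21]. Let $\tilde Y$ be drawn from the law of $Y$ given $K$, conditionally independently of $(Y,\theta)$. Let $\varphi$ and $q$ be the densities of $\zeta$ and $Y$, and put $\rho(\theta,y)=\varphi(y-\theta)/q(y)$.

Given $Y$, the variables $\theta$ and $K$ are independent. So, relative to its own law, $\theta$ has density $\rho(\cdot,Y)$ given $(Y,K)$, and density $\mathbb E[\rho(\cdot,\tilde Y)\mid K]$ given $K$. By Jensen's inequality,

$$I(Y;\theta\mid K)\le\mathbb E\log\rho(\theta,Y)-\mathbb E\log\rho(\theta,\tilde Y).$$

The terms in $q$ cancel, since $Y$ and $\tilde Y$ have the same Gaussian law. What remains is

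$$I(Y;\theta\mid K)\le\frac n2\,\mathbb E|\tilde Y-Y|^2+n\,\mathbb E\langle\tilde Y-Y,\zeta\rangle .$$

Let $\Delta=Y-\mathbb E[Y\mid K]$. This vector vanishes outside block $i$, where it equals $X-\mathbb E[X\mid K]$. Hence $\mathbb E|\Delta|^2\le d\varepsilon^2$. Moreover,

$$\mathbb E|\tilde Y-Y|^2=2\,\mathbb E|\Delta|^2,\qquad \mathbb E\langle\tilde Y-Y,\zeta\rangle=-\mathbb E\langle\Delta_i,\zeta_i\rangle\le\frac{d\varepsilon}{\sqrt n}.$$

Therefore

$$I(Y;\theta\mid K)\le d(n\varepsilon^2+\sqrt n\,\varepsilon).\tag{12}$$

**Step 3: the chain rule.** In each coordinate, the noise in $Y_{-i}$ has covariance $a^2(\mathrm{Id}-\frac1n\mathbf 1\mathbf 1^{\mathsf T})$ on $\mathbb R^{n-1}$. The signal direction $\mathbf 1$ is an eigenvector with eigenvalue $a^2/n$. Thus

$$I(X;Y_{-i})=\frac d2\log\Big(1+\frac{n-1}{na^2}\Big)\le\frac d{2a^2}.$$

Given $Y_{-i}$, the signals $S_j$ with $j\neq i$ are independent of $(Y_i,S_i)$. So $I(X;S\mid Y_{-i})=I(Y_i;S_i\mid Y_{-i})$. The chain rule and (9) now give

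$$h(X\mid K)\ge h(X)-I(Y_i;S_i\mid Y_{-i})-\frac d{a^2}.\tag{13}$$

Substitute (11), (12) and (13) into (10), and use $h(X\mid S,Y_0)=h(X)-I(X;S,Y_0)$. ∎

### A.3 Theorem 3.1

Fix a classical strategy with finite $D$ and $P$. Define

$$x_t=\frac{\mathbb E|X_t|^2}d,\qquad P_t=\sum_i\mathbb EV_{i,t}^2,\qquad \varepsilon_t^2=\frac{\mathbb E|X_t-U_t|^2}d\le\frac{x_{t+1}}{a^2}.$$

These quantities are finite, and so are the entropies and informations below.

Write $Y_t=(Y_{1,t},\dots,Y_{n,t})$, and let $O_t=(M_t,Y_{0,t})$ be the actuator's observation. Let $\mathcal G_t$ be the $\sigma$-field generated by $\Xi$ and all noise variables with index less than $t$. Let $\mathcal H_t\subset\mathcal G_t$ be generated by $\Xi,O_1,\dots,O_{t-1}$.

**Step 1: information spent on the interference.** Write $Z_t=\sum_iZ_{i,t}$ with independent Gaussian terms of variance $1/n$. Put $S_i=V_{i,t}+Z_{i,t}$, so that $M_t=\sum_iS_i$.

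Given $\mathcal G_t$, the state $X_t$ is Gaussian with identity covariance. Each $V_{i,t}$ is then a function of $Y_{i,t}$. The control $U_t$ is a function of $O_t$, which is a function of $(S,Y_{0,t})$. Apply Lemma A.1 conditionally and average, using the concavity of the square root. This gives

$$\frac1n\sum_iI(Y_{i,t};S_i\mid Y_{-i,t},\mathcal G_t)\ge I(X_t;O_t\mid\mathcal G_t)+\frac d2\log n-d\gamma_t,\tag{14}$$

where $\gamma_t=n\varepsilon_t^2+\sqrt n\,\varepsilon_t+3/(2a^2)$.

Given $(Y_{-i,t},\mathcal G_t)$, the output $M_t$ is $S_i$ plus a known constant plus independent noise. Its conditional entropy is therefore at least that of $S_i$. Since $h(Z_t)-h(Z_{i,t})=\frac12\log n$, for each $i$ we have

$$I(Y_t;O_t\mid\mathcal G_t)\ge I(Y_{i,t};M_t\mid Y_{-i,t},\mathcal G_t)\ge I(Y_{i,t};S_i\mid Y_{-i,t},\mathcal G_t)-\frac12\log n.$$

Average over $i$ and combine with (14). As $X_t$ is a function of $Y_t$,

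$$I(Y_t;O_t\mid X_t,\mathcal G_t)=I(Y_t;O_t\mid\mathcal G_t)-I(X_t;O_t\mid\mathcal G_t)\ge\frac{d-1}2\log n-d\gamma_t.\tag{15}$$

**Step 2: total information received.** Gaussians maximize entropy for a given second moment. Hence

$$I(Y_t,\mathcal G_t;O_t\mid\mathcal H_t)\le h(M_t)-h(Z_t)+h(Y_{0,t})-h(aG_{0,t})\le\frac12\log(1+nP_t)+\frac{dx_t}{2a^2}.$$

By the chain rule, the left side equals

$$I(X_t;O_t\mid\mathcal H_t)+I(\mathcal G_t;O_t\mid X_t,\mathcal H_t)+I(Y_t;O_t\mid X_t,\mathcal G_t).$$

Drop the middle term and use (15) to obtain

$$\frac12\log(1+nP_t)\ge I(X_t;O_t\mid\mathcal H_t)+\frac{d-1}2\log n-d\gamma_t-\frac{dx_t}{2a^2}.\tag{16}$$

**Step 3: information needed about the state.** Let $h_t=h(X_t\mid\mathcal H_t)$. The control $U_t$ is $\mathcal H_{t+1}$-measurable, and adding $W_{t+1}$ cannot decrease entropy. So

$$h_{t+1}\ge d\log a+h_t-I(X_t;O_t\mid\mathcal H_t).$$

Also $h_1=\frac d2\log(2\pi e)$ and $h_{T+1}\le\frac d2\log(2\pi e\,x_{T+1})$. Since $D<\infty$, we have $x_{T+1}=O(T)$. Summing over $t$ gives

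$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TI(X_t;O_t\mid\mathcal H_t)\ge d\log a.$$

Finally, average (16) over $t\le T$ and let $T\to\infty$. The upper limits of the averages of $P_t$, $x_t$ and $\varepsilon_t^2$ are at most $P$, $D$ and $D/a^2$ respectively. By concavity of the logarithm and the square root,

$$\frac12\log(1+nP)\ge d\log a+\frac{d-1}2\log n-d\Big(\frac{nD}{a^2}+\frac{\sqrt{nD}}a+\frac{3+D}{2a^2}\Big).$$

This is (5). ∎
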